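# CERTIFYING CONFIGURATIONS AGAINST UNSEEN OPPONENTS WITH TWIN RACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Race-based algorithm configurators such as AC-Band and LoRe-AC-Band look for an $\epsilon$-optimal configuration, one whose winning probability is within $\epsilon$ of the largest in *every* race of at most $k$ configurations that it enters. They assume that a proportion $\alpha$ of the space is $\epsilon$-optimal. They also assume that success in sampled races carries over to races that were never run. We determine when this second assumption can be dropped. For $k=2$, no method can then guarantee more than a random guess. For every $k\ge3$ it can be dropped, without any transitivity, smoothness or parametric model, and the best attainable accuracy is of order $\epsilon^{1/3}$. The tool is the *twin race*, in which one configuration is entered twice. For every $\rho\ge74\epsilon^{1/3}$, our algorithm returns a $\rho$-optimal configuration with probability $1-\delta$ after $O(\log(1/\delta)/(\alpha\rho^6))$ runs in expectation, and we prove a matching lower bound. The second run is indispensable: a method that never runs a configuration twice on the same instance again guarantees no more than a random guess.

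## 1 INTRODUCTION

Algorithm configuration (AC) is the automated search for parameters that make a target algorithm perform well on a distribution of instances (Schede et al., 2022). A cheap way to compare configurations is to start several on one instance and stop when the first finishes. AC-Band (Brandt et al., 2023) builds a configurator with guarantees on such races. LoRe-AC-Band (Anonymous, 2027) adds sampling near the incumbent and replaces further runs of the incumbent by stored observations.

Winning probabilities depend on the opponents and need not be transitive. Both methods therefore call a configuration near-optimal only if it does well against every set of opponents. In an infinite space, a configurator never meets most of these opponents. Both analyses bridge this gap with an assumption, (A3), under which a configuration that is near-optimal in many random races is probably near-optimal in all of them. Their success probabilities depend on an unspecified function that appears in this assumption.

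We ask whether finitely many runs can certify a configuration against opponents that are never run. They can, if we use the other assumption of these papers, that a positive proportion of the space is $\epsilon$-optimal. Such a set contains near-copies of almost all its members, and near-copies split their wins. A configuration that remains $\epsilon$-optimal despite this splitting must beat two runs of any configuration that behaves very differently from it. Hence a candidate whose two runs hold their own against it has almost the same runtime distribution on a typical instance. The candidate then inherits its performance against every opponent.

In this work, we turn this observation into an algorithm, TWIN-BAND, and show that its guarantees are optimal up to constants. The results without (A3) are as follows.

| Setting | Best accuracy $\rho$ | Optimal budget |
|---|---|---|
| $k=2$ | $1$ (trivial) | – |
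| any $k$, no repeated runs | $1$ (trivial) | – |
| $k\ge3$ | order $\epsilon^{1/3}$ | order $\log(1/\delta)/(\alpha\rho^6)$ for $74\epsilon^{1/3}\le\rho\le1/16$ |

## 2 ALGORITHM CONFIGURATION

**Problem formulation.** The configuration space $\Theta$ and the instance space $\mathcal I$ are standard Borel spaces. Instances are drawn from $\mathcal P$. Configurations are sampled from an atomless distribution $\mu$, for example the uniform distribution when at least one parameter is continuous.

A run of $\theta$ on $i$ has a real-valued runtime whose law depends measurably on $(i,\theta)$ and is otherwise arbitrary. Given the instances, different runs are independent. This covers deterministic targets, and randomness shared between runs can be made part of the instance.

To break ties, each run receives an independent uniform mark in $[0,1]$. Its *outcome* is the pair (runtime, mark), and outcomes are ordered lexicographically. We write $F_{i,\theta}$ for the distribution function of the outcome.

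In a *race*, several configurations are run on a common instance $i\sim\mathcal P$ and the smallest outcome wins. Let $S_{\theta|Q}$ be the probability that $\theta$ wins the race of the set $Q$. Following Brandt et al. (2023), we call $\theta$ **$\epsilon$-optimal**, for $\epsilon\ge0$, if

$$S_{\theta|Q}\ \ge\ \max_{y\in Q}S_{y|Q}-\epsilon\qquad\text{for all }Q\subset\Theta\text{ with }\theta\in Q\text{ and }2\le|Q|\le k .$$

The members of $Q$ are distinct. Every configuration is $1$-optimal.

**Assumptions.** The two papers make three assumptions. The first, (A1), asks that the observed statistics converge, which winning frequencies do. The second is the only one that we impose:

$$(A2):\ \text{there is a measurable set }G\text{ of }\epsilon\text{-optimal configurations with }\mu(G)\ge\alpha>0 .$$

The third, (A3), postulates a decreasing function $\psi$ with the following property. For each $\theta$, the probability that $\theta$ satisfies the displayed inequality on $M$ random sets, yet is not $\epsilon$-optimal, is at most $\psi(M)$.

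**Configurators.** A configurator adaptively draws instances, runs configurations of its choice on instances it has drawn, and observes only the runtimes. It stops almost surely and returns a configuration. Its *budget* is the number of runs. Given $k,\epsilon,\alpha$, it is **$(\rho,\delta)$-correct** if, on every problem satisfying (A2), it returns a $\rho$-optimal configuration with probability at least $1-\delta$.

Our lower bounds allow this full feedback. Our algorithms use only the identity of the winner in three-way races on fresh instances.

## 3 RELATED WORK

**AC with guarantees.** Kleinberg et al. (2019), Weisz et al. (2020) and Graham et al. (2023) score each configuration on its own, by capped runtime or by utility, so unseen opponents play no role. The same holds for bandits with many optimal arms (de Heide et al., 2021), from which (A2) derives. For bounded scores of this kind, the budget grows like $\rho^{-2}$ (Even-Dar et al., 2006).

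For the set-dependent notion above, the closest results are those of Brandt et al. (2023) and Anonymous (2027). They allow more general statistics than the winning frequency, and both require (A3). Work on generalized Condorcet winners (Haddenhorst et al., 2021; Brandt et al., 2022) treats finitely many arms, all of which can be tried.

**Three-way and repeated comparisons.** That similar alternatives split their support is classical (Debreu, 1960; Tideman, 1987). Cherapanamjeri et al. (2025) show that best-of-three data identify a correlated probit model, while pairwise data do not. Aiyer & Shao (2026) study how many repeated comparisons are needed to rank under heterogeneous Bradley–Terry preferences. These works assume a choice model and draw conclusions about alternatives that are compared. We assume no such model, and our conclusions cover alternatives that are never compared.

**Tools.** Lemma 3(a) is the three-run form of Lehmann's (1951) identity for two-sample testing. Lemma 3(b) is the standard comparison of Cramér–von Mises and Kolmogorov distances. We include both proofs. Letting two bandit learners play against each other follows Ailon et al. (2014) and Dudík et al. (2015). Raising the confidence by accepting a solution that is close to most others goes back to Nemirovski & Yudin (1983).

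## 4 TWIN-SPAR

**Definition 1 (Twin race).** The twin race $(y;z)$ consists of one run of the challenger $y$ and two independent runs of $z$ on a common instance. If $y$ wins with probability $p$, its *lead* over each twin is

$$\ell(y,z)=p-\frac{1-p}{2}=\frac{3p-1}{2}.$$

We set $D(y,z)=\ell(y,z)+\ell(z,y)$.

TWIN-SPAR searches a small pool for a configuration that does well as the twin. It uses the following result as a black box (Audibert et al., 2014; see also Bubeck & Cesa-Bianchi, 2012). For $n$ arms, $T$ rounds and losses in $[0,1]$ that may depend on earlier rounds, there is a bandit learner whose expected total loss exceeds that of each fixed arm by at most $3\sqrt{nT}$.

> **Algorithm 1** TWIN-SPAR
>
> **Input:** proportion $\alpha$, tolerance $\eta$
>
> **Initialization:** $n=\lceil3/\alpha\rceil$, $T=\lceil81n/\eta^2\rceil$, a pool of $n$ independent draws from $\mu$, and two independent learners on this pool
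>
> 1. **for** $t=1,\dots,T$ **do**
>    - The first learner picks $z_t$ and the second picks $y_t$.
>    - Run the twin race $(y_t;z_t)$. Set $X_t=1$ if the challenger wins and $X_t=0$ otherwise.
>    - Give loss $X_t$ to the first learner and $1-X_t$ to the second.
> 2. **return** $z_t$ for a uniformly random $t$.

## 5 TWIN-BAND

One call of TWIN-SPAR succeeds with constant probability. The outputs of successful calls turn out to be close to each other in $D$, and $D$ can be estimated from races. TWIN-BAND therefore accepts a candidate if most further calls return something close to it.

> **Algorithm 2** TWIN-BAND
>
> **Input:** proportion $\alpha$, accuracy $\rho$, failure probability $\delta$
>
> **Initialization:** $\eta=(\rho/74)^3$, $L=\lceil6\ln(2/\delta)\rceil$, $m=\lceil12/\eta^2\rceil$
>
> 1. $z\leftarrow$ TWIN-SPAR$(\alpha,\eta)$.
> 2. **repeat** $L$ times
>    - $z'\leftarrow$ TWIN-SPAR$(\alpha,\eta)$.
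>    - Estimate $D(z,z')$ from the winning frequencies in $m$ races $(z;z')$ and $m$ races $(z';z)$.
>    - Vote yes if the estimate is at most $15361\,\eta$.
> 3. **if** more than $L/2$ votes are yes **then return** $z$, **else** go to step 1.

The algorithm does not depend on $k$. We have not optimized its constants.

## 6 FROM LOCAL TO GLOBAL OPTIMALITY

The definition of $\epsilon$-optimality says nothing about races with a repeated entrant. Nevertheless, it controls them, and no continuity assumption is needed for this. The proofs for this section are in Appendix A.

**Lemma 2 (Optimal configurations withstand twinning).** *Let $k\ge3$ and assume (A2). For every $z\in\Theta$, all but countably many $\theta\in G$ satisfy $\ell(z,\theta)\le\epsilon$.*

Next, the two leads of a pair add up to a measure of dissimilarity. Let

$$\kappa(y,z)=\mathbb E_{i}\,\sup|F_{i,y}-F_{i,z}|$$

be the mean Kolmogorov distance between the runtime distributions. It satisfies the triangle inequality.

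**Lemma 3 (Leads measure distance).** *For all $\theta,y,z\in\Theta$:*

*(a) $D(y,z)=\frac32\,\mathbb E_i\int(F_{i,y}-F_{i,z})^2\,dF_{i,y}\ge0$.*

*(b) $\kappa(y,z)^3\le2D(y,z)$.*

*(c) $D(y,z)\le16\max\{D(\theta,y),D(\theta,z)\}$.*

**Lemma 4 (Transfer).** *If $\theta$ is $\epsilon$-optimal, then every $z$ is $(\epsilon+2\kappa(\theta,z))$-optimal.*

Together these lemmas give a statement of the same form as (A3), with the explicit function $\psi(M)=(1-\alpha)^M$.

**Theorem 5 (Local versus global optimality).** *Let $k\ge3$ and assume (A2). Fix $z\in\Theta$ and $\tilde\epsilon\ge0$, and let $\rho=\epsilon+(16(\epsilon+\tilde\epsilon))^{1/3}$. For independent $\theta_1,\dots,\theta_M\sim\mu$,*

$$\mathbb P\big(\ell(\theta_j,z)\le\tilde\epsilon\text{ for all }j,\text{ and }z\text{ is not }\rho\text{-optimal}\big)\le(1-\alpha)^M .$$

*Conversely, $\mu$-almost every $z\in G$ passes this test almost surely when $\tilde\epsilon=\epsilon$.*

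The test involves $M$ random opponents and races of size three. Its conclusion covers all opponents and all races of size up to $k$, however large $k$ is.

### 6.1 What (A2) says about the landscape

Assumption (A2) holds for every $\epsilon>0$ in familiar models. Suppose, for example, that runtimes are exponential with rate $h(i)f(\theta)$, where $f$ is continuous and positive on a cube and $\mu$ is uniform. Then $S_{\theta|Q}$ is proportional to $f(\theta)$, and one can take $G=\{f\ge(1-\epsilon)\max f\}$.

For $k\ge3$, however, (A2) is a strong structural assumption. By Lemmas 2 and 3, almost every pair in $G$ has $\kappa\le(4\epsilon)^{1/3}$. So $G$ cannot consist of very different configurations that are equally good on average. For deterministic targets, the splitting of wins gives an exact threshold.

**Proposition 6 (Deterministic targets).** *Let $k\ge2$. Suppose that runtimes are deterministic given the instance, and that any two distinct configurations tie with probability zero. Then (A2) implies $\epsilon\ge\frac12-2^{1-k}$. There is such a problem in which every configuration is $(\frac12-2^{1-k})$-optimal.*

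With $k\ge3$ and $\epsilon<1/4$, any guarantee for winning probabilities that rests on (A2), ours included, therefore concerns targets with random runtimes or with ties.

## 7 THEORETICAL GUARANTEES FOR TWIN-BAND

The proofs for this section are in Appendix B.

**Theorem 7 (Sufficient budget for TWIN-BAND).** *Let $k\ge3$, $\delta\in(0,\frac12]$ and $\rho\in(0,1]$ with $\rho\ge74\,\epsilon^{1/3}$. Then TWIN-BAND is $(\rho,\delta)$-correct. Under (A2), its expected budget is*

$$O\!\left(\frac{\log(1/\delta)}{\alpha\,\rho^{6}}\right),$$

*with an absolute constant.*

In comparison with the guarantees for AC-Band and LoRe-AC-Band, the success probability contains no $\psi$, and the budget contains no gaps or convergence rates. If (A2) holds with $\epsilon=0$, every positive accuracy can be reached. With a larger budget, the constant $74$ can be reduced to about $3.2$.

**Proposition 8.** *Let $k\ge3$ and $\eta,\delta\in(0,1)$. There is a $(\rho,\delta)$-correct configurator for $\rho=\epsilon+(32(\epsilon+\eta))^{1/3}$ whose budget is polynomial in $1/\alpha$, $1/\eta$ and $\log(2/\delta)$.*

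## 8 LOWER BOUNDS

The proofs for this section are in Appendix C.

### 8.1 Accuracy and budget

Neither the cube root nor the sixth power can be improved, even by a configurator that sees all runtimes and reuses instances freely.

**Theorem 9 (Necessary accuracy and budget).** *Let $k\ge3$, $\alpha\le\frac12$ and $N=\lfloor1/\alpha\rfloor$.*

*(a) Let $\rho<\min\{\frac1{14},(\epsilon/2)^{1/3}\}$. For every configurator there is a problem satisfying (A2) on which it returns a $\rho$-optimal configuration with probability at most $1/N$. For $k=3$, the term $(\epsilon/2)^{1/3}$ may be replaced by $(4\epsilon)^{1/3}$.*

*(b) Let $0<\rho\le\frac1{16}$ and $\delta\le\frac14$. Every $(\rho,\delta)$-correct configurator has expected budget $\Omega(\log(1/\delta)/(\alpha\rho^6))$ on some problem that satisfies (A2) with $\epsilon=0$.*

For $k=3$ and small $\epsilon$, the best attainable accuracy thus lies between $(4\epsilon)^{1/3}$ and $2(4\epsilon)^{1/3}+\epsilon$.

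Intuitively, let configurations differ only inside a band of runtimes that has probability $K$, where the instance orders them at random. A race is unfair only if at least three runs fall into the band, so visible leads are of order $K^3$. An opponent that always falls into the band can have a lead of order $K$.

### 8.2 Duels and stored observations do not suffice

**Theorem 10 (Impossibility).** *Let $\alpha\in(0,1)$, $\rho<1$ and $\gamma>0$, and fix a configurator. Suppose that*

*(a) $k=2$, or*

*(b) $k\ge2$ and the configurator never runs the same configuration twice on the same instance.*

*Then there is a problem satisfying (A2) with $\epsilon=0$ on which it returns a $\rho$-optimal configuration with probability at most $\alpha+\gamma$.*

A single draw from $\mu$ already succeeds with probability at least $\alpha$. Part (b) covers AC-Band and every method that answers repeated queries from a cache. In particular, stored observations of the incumbent cannot replace its second run.

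Quantitative local structure can replace it. If $\kappa(z,z')\le\Lambda r$ whenever $z'$ is within distance $r$ of $z$, then using such a neighbor as the twin changes each winning probability by at most $\Lambda r$ (see the proof of Lemma 4). On such landscapes, a twin race is the limit of local sampling as the radius tends to zero.

## 9 CONCLUSION

For winning probabilities, the local-to-global assumption behind race-based configuration can be removed exactly when $k\ge3$. Removing it requires repeated runs, costs a cube root in accuracy, and leads to a budget of order $\log(1/\delta)/(\alpha\rho^6)$. These are worst-case results with large constants, and they count runs rather than CPU time. They do not cover arbitrary non-stochastic statistics. The exact constant in front of $\epsilon^{1/3}$ remains open.

## A PROOFS FOR SECTION 6

**Proof of Lemma 2.** Let $i\sim\mathcal P$ and let $Y$ be the outcome of a run of $z$ on $i$. The space $L^2$ over the law of $(i,Y)$ is separable. Consider its elements $\varphi_\theta=1-F_{i,\theta}(Y)$. For distinct $\theta,\theta'\in G\setminus\{z\}$, conditional independence of the runs gives

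$$\langle\varphi_\theta,\varphi_{\theta'}\rangle=S_{z|\{z,\theta,\theta'\}},\qquad\|\varphi_\theta\|^2=\frac{1+2\ell(z,\theta)}3 .$$

In the race $\{z,\theta,\theta'\}$, the three winning probabilities sum to one, and both $\theta$ and $\theta'$ trail $z$ by at most $\epsilon$. Hence $\langle\varphi_\theta,\varphi_{\theta'}\rangle\le b:=(1+2\epsilon)/3$.

Let $G_j=\{\theta\in G\setminus\{z\}:\|\varphi_\theta\|^2\ge b+1/j\}$. Distinct members of $G_j$ satisfy $\|\varphi_\theta-\varphi_{\theta'}\|^2\ge2/j$, so $G_j$ is countable by separability. Every $\theta\in G\setminus\{z\}$ with $\ell(z,\theta)>\epsilon$ lies in some $G_j$. ∎

Since $\mu$ is atomless and $\ell(\theta,\theta)=0$, Fubini's theorem gives the following consequence. In a sequence of independent draws from $\mu$, almost surely

$$\ell(y,\theta)\le\epsilon\quad\text{for all drawn }y,\theta\text{ with }\theta\in G. \tag{1}$$

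**Proof of Lemma 3.** Fix an instance, and let $F_0,F_1,F_2$ be the distribution functions of $\theta,y,z$. Their average $H$ has no atoms, because of the marks. It therefore maps an outcome drawn from the average law to a uniform variable. Applying $H$ to all outcomes preserves their order almost surely and gives each of the three laws a density of at most $3$ on $[0,1]$. The new distribution functions satisfy $F_j=\tilde F_j\circ H$. So we may assume that $F_0,F_1,F_2$ are Lipschitz distribution functions on $[0,1]$.

(a) Write $\bar F=1-F$. On this instance, the challengers in $(y;z)$ and $(z;y)$ win with probabilities $p=\int\bar F_2^2\,dF_1$ and $p'=\int\bar F_1^2\,dF_2$. In $(z;y)$, one of the twins wins with probability $2\int\bar F_1\bar F_2\,dF_1=1-p'$. Therefore

$$\int(F_1-F_2)^2dF_1=\int\bar F_1^2\,dF_1-2\int\bar F_1\bar F_2\,dF_1+\int\bar F_2^2\,dF_1=p+p'-\tfrac23 .$$

Multiply by $3/2$ and average over instances. By symmetry, the integral with respect to $dF_2$ has the same value.

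(b) Let $\Delta=F_1-F_2$, and let $|\Delta|$ be largest at $t$. By symmetry we may assume $\Delta(t)\ge0$. Then

$$\tfrac13\Delta(t)^3=\int_0^t\Delta^2\,d\Delta\le\int_0^1\Delta^2\,dF_1 .$$

Average over instances and apply Jensen's inequality and (a).

(c) Let $d=\max\{D(\theta,y),D(\theta,z)\}$ and $\Delta_j=F_j-F_0$. Write $[h]_j=\frac32\mathbb E_i\int h\,dF_j$. By (a), $[\Delta_j^2]_0=[\Delta_j^2]_j\le d$ for $j=1,2$. Put $A=\max\{[\Delta_2^2]_1,[\Delta_1^2]_2\}$. Integration by parts gives

$$\int\Delta_2^2\,d\Delta_1=-2\int\Delta_1\Delta_2\,d\Delta_2\le2\int|\Delta_1\Delta_2|\,(dF_0+dF_2).$$

Since $dF_1=dF_0+d\Delta_1$, Cauchy–Schwarz yields $[\Delta_2^2]_1\le d+2d+2\sqrt{Ad}$. The same bound holds for $[\Delta_1^2]_2$. Thus $A\le3d+2\sqrt{Ad}$, which implies $A\le9d$. Finally,

$$D(y,z)=[(\Delta_1-\Delta_2)^2]_1\le(\sqrt d+\sqrt A)^2\le16d .\qquad∎$$

**Proof of Lemma 4.** Replace one run of $z$ in a race by a run of $\theta$. Given the instance and the other outcomes, the values of this run for which a given entrant wins form a half-line or the empty set. So each winning probability changes by at most $\kappa=\kappa(\theta,z)$.

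Let $z\ne\theta$, and let $Q$ contain $z$, with $2\le|Q|\le k$. If $\theta\notin Q$, let $Q'$ be $Q$ with $z$ replaced by $\theta$. For each $y\in Q\setminus\{z\}$,

$$S_{z|Q}\ge S_{\theta|Q'}-\kappa\ge S_{y|Q'}-\epsilon-\kappa\ge S_{y|Q}-\epsilon-2\kappa .$$

If $\theta\in Q$, the replacement produces two runs of $\theta$, which win with equal probability. Hence $S_{z|Q}\ge S_{\theta|Q}-2\kappa\ge\max_yS_{y|Q}-\epsilon-2\kappa$. ∎

**Proof of Theorem 5.** With probability at least $1-(1-\alpha)^M$, some $\theta_j$ lies in $G$. By Lemma 2, it almost surely satisfies $\ell(z,\theta_j)\le\epsilon$. If $z$ passes the test, then $D(\theta_j,z)\le\epsilon+\tilde\epsilon$. Lemmas 3(b) and 4 then show that $z$ is $\rho$-optimal. The converse follows from (1). ∎

**Proof of Proposition 6.** Let $\nu=\mu(\cdot\,|\,G)$. Fix a refining sequence of finite partitions of $\Theta$ that generates its Borel sets. We show by induction that, for every $r\ge2$ and $\gamma>0$, there are a level $m$ and almost surely distinct random configurations $\theta\sim\nu$ and $Z=(z_1,\dots,z_{r-1})$ such that:

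- $Z$ is independent of $\theta$ given the level-$m$ cell of $\theta$;
- in their race, $\theta$ wins with probability at most $2^{1-r}+\gamma$, and $z_1$ wins with probability at least $\frac12-\gamma$.

For $r=2$, take two independent draws from $\nu$.

For the inductive step, let $W(\theta)$ be the position of the winner in $(\theta,Z)$. It is a measurable function of $(i,Z,\theta)$. For $m'\ge m$, draw $z_r$ afresh from $\nu$ conditioned on the level-$m'$ cell of $\theta$. Given $i$, $Z$ and the level-$m$ cell, $\theta$ has law $\nu$ conditioned on that cell. Martingale convergence, followed by dominated convergence, therefore gives

$$e:=\mathbb P(W(z_r)\ne W(\theta))\to0\quad\text{as }m'\to\infty .$$

Now add $z_r$ to the race. The winning probability of $z_1$ drops by at most $e$. The probability that $\theta$ or $z_r$ wins exceeds the old winning probability of $\theta$ by at most $e$. These two are exchangeable given $(i,Z)$, so they share it equally. Moreover, $(Z,z_r)$ is independent of $\theta$ given the level-$m'$ cell. Starting from a smaller $\gamma$ and taking $m'$ large completes the induction.

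Since $\theta\in G$, the case $r=k$ gives $\epsilon\ge\frac12-2^{1-k}-2\gamma$ for every $\gamma>0$.

For sharpness, let $\theta\in[0,1)$ have binary digits $\theta_1,\theta_2,\dots$. An instance assigns an independent fair bit $\xi_v$ to each finite binary string $v$. The runtime is

$$\sum_{m\ge1}(\theta_m\oplus\xi_{\theta_1\cdots\theta_{m-1}})\,3^{-m}.$$

Two configurations are strictly ordered by the bit at the node where their paths separate. So $\theta$ wins the race $Q$ with probability $2^{-b}$, where $b$ is the number of nodes at which other members of $Q$ leave its path. Since $1\le b\le k-1$, all winning probabilities lie in $[2^{1-k},\frac12]$. ∎

## B PROOFS FOR SECTION 7

**Proof of Theorem 7.** We have $\epsilon\le\eta\le1$. All pools consist of independent draws from $\mu$, so (1) holds within and across pools. A call of TWIN-SPAR is *successful* if its pool contains some $\theta^*\in G$ with $D(\theta^*,z)\le60\eta$, where $z$ is its output.

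*Step 1: a call is successful with probability at least $0.9$.* The pool misses $G$ with probability at most $e^{-3}<0.05$. Fix a pool that satisfies (1) and contains some $\theta^*\in G$. In each round, imagine an independent result $X_t(y,z)$ for every ordered pair in the pool. Its mean is $(1+2\ell(y,z))/3$. With $R=3\sqrt{nT}$, the two regret bounds against the arm $\theta^*$ give

$$\mathbb E\sum_tX_t(\theta^*,z_t)-R\ \le\ \mathbb E\sum_tX_t(y_t,z_t)\ \le\ \mathbb E\sum_tX_t(y_t,\theta^*)+R .$$

By (1), the last expectation is at most $T(1+2\epsilon)/3$. Hence the output satisfies $\mathbb E\,\ell(\theta^*,z)\le\epsilon+3R/T\le2\eta$. Using (1) again gives $\mathbb E\,D(\theta^*,z)\le3\eta$. Since $D\ge0$, Markov's inequality shows that $D(\theta^*,z)>60\eta$ has probability at most $0.05$.

*Step 2: the votes.* Each estimate of $D$ is unbiased and has variance at most $9/(8m)$. By Chebyshev's inequality, its error exceeds $\eta$ with probability at most $0.1$. Call a vote *reliable* if its call of TWIN-SPAR is successful and its error is at most $\eta$. Given the call that produced $z$, the votes are independent, and each is reliable with probability at least $0.8$. By Hoeffding's inequality, more than half are reliable with probability at least $1-e^{-0.18L}\ge1-\delta/2$.

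Consider a reliable vote with output $z'$, and let $\theta'\in G$ be a member of its pool with $D(\theta',z')\le60\eta$.

- Suppose the call that produced $z$ was successful, with witness $\theta^*$. By (1), $D(\theta^*,\theta')\le2\eta$. Two applications of Lemma 3(c) give $D(z,z')\le16^2\cdot60\eta=15360\eta$. So the vote is yes.
- Suppose the vote is yes. Then $D(z,z')\le15362\eta$. By Lemma 3(b),
$$\kappa(\theta',z)\le(120\eta)^{1/3}+(30724\eta)^{1/3}\le36.4\,\eta^{1/3}.$$
Since $\epsilon+72.8\,\eta^{1/3}\le74\,\eta^{1/3}=\rho$, Lemma 4 shows that $z$ is $\rho$-optimal.

*Step 3: conclusion.* The iterations are independent and identically distributed. Each returns its candidate with probability at least $0.9(1-\delta/2)\ge\frac12$. Each returns a candidate that is not $\rho$-optimal with probability at most $\delta/2$. So the expected number of iterations is at most two, and the failure probability is at most $\delta$. One iteration uses

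$$3\big((L+1)T+2Lm\big)=O\big(\log(1/\delta)/(\alpha\eta^2)\big)$$

runs, and $\eta^2=(\rho/74)^6$. ∎

**Proof of Proposition 8.** Draw $n=\lceil\ln(2/\delta)/\alpha\rceil$ configurations. With probability at least $1-\delta/2$, one of them, $\theta^*$, lies in $G$. Estimate $\ell$ for each ordered pair from $O(\eta^{-2}\log(2n/\delta))$ twin races, so that all errors are at most $\eta$ with probability at least $1-\delta/2$. Return the $z$ that minimizes the largest estimate of $\ell(y,z)$ over the pool.

By (1), this minimum is at most $\epsilon+\eta$. Hence $\ell(\theta^*,z)\le\epsilon+2\eta$ and $D(\theta^*,z)\le2(\epsilon+\eta)$. Apply Lemmas 3(b) and 4. ∎

## C PROOFS FOR SECTION 8

Throughout, $\Theta=[0,1)$ carries the uniform distribution and is split into $N$ equal intervals $C_1,\dots,C_N$, called cells.

**Hiding opponents.** Fix a configurator and a problem. Its output and its $t$-th queried configuration, for each $t$, have at most countably many atoms. Changing the problem at finitely many points that are not among these atoms does not change the law of the execution. We call configurations inserted in this way *spoilers*, and all others *ordinary*. Almost surely, no spoiler is run or returned.

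### C.1 Proof of Theorem 9

Let $0<K\le\frac1{14}$, and let $p_1,\dots,p_N\in[\frac12-K,\ \frac12-K+20K^3]$. An instance is a uniformly random permutation $\sigma$ of $\{1,\dots,N\}$. A run of an ordinary configuration in $C_j$ is

- *fast*, with runtime $1$, with probability $p_j$;
- *medium*, with runtime $2\sigma(j)$, with probability $K$;
- *slow*, with runtime $2N+2$, with probability $s_j=1-K-p_j$.

Choose $g$ with $p_g=\max_jp_j$, and insert one spoiler $w$ with runtime $2\sigma(g)+1$. Let $G=C_g\setminus\{w\}$, so that $\mu(G)=1/N\ge\alpha$. Let $\lambda=\min_{j\ne g}(p_g-p_j)$.

**Lemma 11.** *(i) In their duel, $w$ leads each ordinary $z\in C_j$, $j\ne g$, by $1-2p_j-K$.*

*(ii) Every $\theta\in G$ is $2K^3$-optimal for all $k$, and $K^3/4$-optimal for $k=3$. If $\lambda\ge10K^3$, it is $0$-optimal for all $k$.*

*Proof.* (i) The configuration $z$ wins if it is fast, or if it is medium and $\sigma(j)<\sigma(g)$. This has probability $p_j+K/2$.

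(ii) An ordinary run fails to be fast with probability at most $q=\frac47$. Fix a race containing $\theta$. Other members of $G$ win exactly as often as $\theta$.

*Comparison with an ordinary $z\in C_j$, $j\ne g$.* Let $n$ be the number of ordinary entrants besides $\theta$ and $z$. We split the wins of $\theta$ and $z$ by the type of the winning run.

Slow wins are equally likely for both. If $\Phi$ of the $n$ others are fast, the probabilities of a fast win differ by

$$(p_g-p_j)\,\mathbb E\frac1{1+\Phi}\ge\frac{\lambda}{n+1}$$

in favor of $\theta$.

The presence of $w$ does not affect medium wins of $\theta$ and can only remove medium wins of $z$. So we may ignore $w$ when bounding the medium wins. A medium win requires that none of the $n$ others is fast. Condition on their types, and let $h$ of them be medium. We bound the conditional advantage of $z$ over $\theta$ in medium wins.

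- If $h=0$, the advantage is $K(s_g-s_j)\le0$.
- The case $h=1$ has probability at most $nKq^{n-1}$. The events where one of $\theta,z$ is medium and the other slow contribute $K(s_g-s_j)/2\le0$. If both are medium, the worst case is that the third medium run belongs to $C_g$. Then $z$ wins with probability $\frac12$ and $\theta$ with probability $\frac14$. So the advantage is at most $K^2/4$.
- The case $h\ge2$ has probability at most $\binom n2K^2q^{n-2}$. The advantage is at most $Kq$, since $z$ must be medium and $\theta$ must not be fast.

Altogether, $z$ leads $\theta$ by at most

$$a_nK^3-\frac\lambda{n+1},\qquad\text{where }a_n=\Big(\frac n4+\binom n2\Big)q^{n-1}\le\frac{n^2}2q^{n-1}.$$

Here $a_0=0$ and $a_1=\frac14$. The sequence $\frac12n^2q^{n-1}$ is largest at $n=4$, where it is below $2$. The sequence $\frac12(n+1)n^2q^{n-1}$ is largest at $n=5$, where it is below $10$. This gives all three claims against $z$.

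*Comparison with $w$.* Let $r$ be the number of ordinary entrants. If $r=1$, then $\theta$ wins with probability $p_g+K\ge\frac12$. If $r\ge2$, let $x$ be the probability that no run is fast, so that $x\le q^r\le1/(r+1)$. Then $w$ wins with probability at most $x$. Among the ordinary entrants, $\theta$ has the largest probability of a fast win. It therefore wins with probability at least $(1-x)/r\ge x$. ∎

**Proof of Theorem 9(a).** Let $K$ be the minimum in the statement, and set all $p_j=\frac12-K$. Without the spoiler, the problem does not depend on $g$. Choose $g$ so that the output lies in $C_g$ with probability at most $1/N$, and insert the spoiler. By Lemma 11, (A2) holds, and every ordinary configuration outside $C_g$ trails $w$ by $K>\rho$. ∎

**Proof of Theorem 9(b).** Let $K=8\rho/7$, $p=\frac12-K$ and $\lambda=10K^3$. We use the pattern of alternatives of Mannor & Tsitsiklis (2004). In problem $1$, set $p_1=p+\lambda$ and all other $p_j=p$. Problem $g\ge2$ is obtained from it by raising $p_g$ to $p+2\lambda$. Each problem has its own spoiler, placed at a point that avoids the atoms of all $N$ problems.

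By Lemma 11, problem $g$ satisfies (A2) with $\epsilon=0$. Its ordinary configurations outside $C_g$ trail the spoiler by at least $K-20K^3\ge\frac{44}{49}K>\rho$. So for $g\ge2$, the output lies in $C_g$ with probability at least $1-\delta$ in problem $g$, and at most $\delta$ in problem $1$.

Instances have the same law in both problems. Given the instance, only runs in $C_g$ have different laws. The Kullback–Leibler divergence of such a run is at most its $\chi^2$-divergence,

$$\frac{4\lambda^2}{p+2\lambda}+\frac{4\lambda^2}{\frac12-2\lambda}\le20\lambda^2=2000K^6 .$$

Let $B_g$ be the number of runs in $C_g$. Apply the chain rule to the transcript together with the drawn instances, and then the data-processing inequality, as in Kaufmann et al. (2016, Lemma 1). With $\mathrm{kl}$ the binary relative entropy, this gives

$$2000K^6\,\mathbb E_1[B_g]\ge\mathrm{kl}(\delta,1-\delta)\ge\ln\frac1{2.4\,\delta}.$$

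Sum over $g\ge2$ and use $N-1\ge1/(3\alpha)$. ∎

### C.2 Proof of Theorem 10

Now let $N\ge3/\gamma$. An instance is a vector $(U_1,\dots,U_N)$ of independent uniform variables on $[0,1)$.

**(a)** Give every configuration in $C_j$ the runtime $U_j$. Call the $\lceil\alpha N\rceil$ cells that are least likely to contain the output *good*. The output lies in a good cell with probability at most $\alpha+1/N$.

Choose $\tau>0$ with $1-2\tau>\rho$. For each other cell $C_j$, insert a spoiler with runtime $(U_j-\tau)\bmod1$. Every duel involving an ordinary configuration of a good cell is fair, so these configurations are $0$-optimal for $k=2$. Every other ordinary configuration trails its spoiler by $1-2\tau>\rho$.

**(b)** First run the configurator on the reference problem in which all runtimes are independent and uniform on $[0,1)$. It stops almost surely. So we can choose $B$ and $N\ge3/\gamma$ such that, with probability at least $1-\gamma/3$, it makes at most $B$ runs and never runs two distinct configurations from the same cell. Call the $\lceil\alpha N\rceil$ cells that are least likely to contain its output *good*, and let $\tau=\gamma/(3B)$.

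In the actual problem, runs in good cells remain independent and uniform. In every other cell $C_j$, the runtime is $U_j+\tau$, and we insert a spoiler with runtime $U_j$. This spoiler always beats the ordinary configurations of $C_j$, so none of them is $\rho$-optimal.

Next we check that an ordinary $\theta$ in a good cell is $0$-optimal. Group the entrants of a race by the uniform variable that determines their runtime. The best runtime in a group is its variable plus an offset of $0$ or $\tau$. The configuration $\theta$ forms its own group, with offset $0$. Exchanging the variable of $\theta$ with that of another group preserves the joint law, and it turns each win of that group into a win of $\theta$. So no entrant wins more often than $\theta$.

Finally, couple the executions on the two problems. The configurator never repeats a run. So as long as it has not run two distinct configurations from one cell, each run uses a fresh uniform variable. The runtime can then be coupled to equal the reference runtime with probability at least $1-\tau$. The two executions therefore coincide with probability at least $1-\gamma/3-B\tau$. Hence the output lies in a good cell with probability at most $\alpha+1/N+2\gamma/3\le\alpha+\gamma$. ∎
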